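\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem*{definition*}{Definition}
\newcommand{\disc}{{\rm disc}}
\newcommand{\maxdisc}{{\rm maxdisc}}
\newcommand{\mindisc}{{\rm mindisc}}
\newcommand{\dev}{{\rm dev}}

\title{Whack-a-Mole by Bisection: A Short Proof of the Spray Deviation Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the deviation bounds for Whack-a-Mole, the packet spraying algorithm of Luby and Byers. For a fixed seed and a fixed path profile with $m=2^\ell$ selection units, they bound the deviation of every path by $\ell$ under their first shuffle method and by $2\ell$ under their second. We express the discrepancies of both methods as increments of the same kind of function. This function vanishes at $0$ and $m$, and each round of bisection raises its largest absolute value by at most $1/2$. The bound $\ell$ follows for both methods, with no interval coverings and no counting of binary digits. The same identity also gives their refined bound for paths with small allocations, again without the factor of two.
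\end{abstract}

\section{Introduction}

A sender that spreads a flow over several network paths, as in distributed AI/ML training, wants each path to carry close to its assigned share in every window of packets. The \emph{Whack-a-Mole} algorithm of Luby and Byers~\cite{LB} achieves this with a seeded bit-reversal counter on $m=2^\ell$ values. Their main result~\cite[Lemma~6]{LB} is that, while the profile and seed stay fixed, the deviation of each path is at most $\ell$ under shuffle method~1 and at most $2\ell$ under shuffle method~2.

Bit reversal has been studied since van der Corput~\cite{vdC}; see the survey~\cite{FKP}. The correspondence between dyadic intervals and residue classes, used both here and in~\cite{LB}, is classical. The closest precedent for our argument is the recurrence $d_{2N+1}=(d_N+d_{N+1}+1)/2$ of B\'ejian and Faure~\cite{BF}, where $d_N$ is the unnormalized discrepancy of the first $N$ van der Corput points. Comparing a function at a midpoint with its average at the two ends is the idea behind the Faber--Schauder expansion, and the related Haar expansion is a standard tool in this area (see, e.g.,~\cite{KP}). Cooper~\cite{Cooper} measures the discrepancy of a permutation over pairs of intervals, a measure that treats a permutation and its inverse alike, and proves an $O(\log m)$ bound for unseeded bit reversal.

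This paper combines the midpoint idea with the observation that the two shuffle methods are inverse permutations, up to a change of seed. The result is a self-contained proof of the bound $\ell$ for both methods, for every fixed seed and profile and every starting time. The whole proof is Lemmas~\ref{lem:bisect}--\ref{lem:main}. Two refinements follow it, and the main bound uses neither.

\section{Motivation}

The usual way to bound the discrepancy of a range is to cover it by dyadic intervals and add their errors. A cover can use two intervals of almost every size, so this argument by itself misses the bounds of~\cite{LB} by a factor of about two. To recover that factor, Luby and Byers compare covers of the range with covers of its complement in an enclosing interval, count ones in binary expansions, and distinguish cases by the size of the enclosing interval. They also estimate the error of a dyadic interval separately for each method, and the estimate for method~2 is the longest step of their proof.

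Both parts can be avoided. Bisection replaces the covers: the error at a midpoint is the \emph{average} of two earlier errors, up to $1/2$, so the right constant appears directly. Inversion replaces the second estimate: instead of asking which selection unit a packet uses, we ask at which times a selection unit is used.

\section{Packet spraying across paths}

We recall the model of~\cite{LB}. There are $m=2^\ell$ selection units, called \emph{balls} and numbered $0,\ldots,m-1$, where $\ell\ge1$. A \emph{path profile} gives each path a set $A$ of consecutive balls, and these sets partition the balls. Each packet $j=0,1,2,\ldots$ selects a ball and takes the path that owns it. The intended share of the path is $|A|/m$.

For any integer $x$, let $\theta(x)$ be the number obtained by writing $x\bmod m$ with $\ell$ bits and reading them backwards. Thus $\theta(\theta(x))=x\bmod m$. A \emph{seed} is a pair $(sa,sb)$ of integers in $\{0,\ldots,m-1\}$ with $sb$ odd. The seed and the profile are arbitrary but fixed throughout.

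\subsection*{Shuffle method 1}
Packet $j$ selects ball $\theta(sa+j\cdot sb)$.

\subsection*{Shuffle method 2}
Packet $j$ selects ball $(sa+sb\cdot\theta(j))\bmod m$.

\medskip\noindent
Under either method, any $m$ consecutive packets select each ball once. The seed $(0,1)$ gives the unshuffled counter.

\subsection*{Example bounds on spray deviations}
For $m=1024$, the bounds of~\cite{LB} on the deviation of a path are $10$ for method~1 and $20$ for method~2. For both methods, Lemma~\ref{lem:main} gives $10$ and Lemma~\ref{lem:third} gives $7$. For a path with $16$ balls, the refined bounds of~\cite{LB} are $6$ and $12$, while Lemma~\ref{lem:small} gives $5$ for both.

\section{Spray deviation bounds}

For $0\le e\le\ell$, the \emph{level $e$ endpoints} are the multiples of $2^{\ell-e}$ in $[0,m]$. They cut $[0,m)$ into $2^e$ \emph{level $e$ intervals} $[u,v)$, and bisecting these gives the next level. Let $A=\{ia,\ldots,ib\}$ be a set of consecutive balls. The next two definitions are from~\cite{LB}.

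\begin{definition*}
For $j\le j'$, the \emph{discrepancy} of $A$ on the window $j,\ldots,j'$ is
\[
\disc(A,j,j')=\#\{h: j\le h\le j',\ \text{packet $h$ selects a ball of }A\}-\frac{|A|}{m}(j'-j+1).
\]
\end{definition*}

\begin{definition*}
Let $\maxdisc(A,j)$ and $\mindisc(A,j)$ be the largest and smallest members of $\{0\}\cup\{\disc(A,j,j'):j'\ge j\}$, a finite set by periodicity. The \emph{deviation} of $A$ is
\[
\dev(A)=\max_j\,\{\maxdisc(A,j)-\mindisc(A,j)\}.
\]
\end{definition*}

So from any starting time, the packet count of the path stays in a band of width $\dev(A)$ around its target. Both $\maxdisc(A,j)$ and $\mindisc(A,j)$ are discrepancies of possibly empty windows starting at $j$. Their difference is, up to sign, the discrepancy of the window between the two right ends. Hence
\begin{equation}\label{eq:window}
\dev(A)\le\max_{j\le j'}|\disc(A,j,j')|.
\end{equation}

\begin{definition*}
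An \emph{odd progression} is a finite arithmetic progression $X$ of integers with odd common difference. Its \emph{error function} is
\[
F(t)=\#\{x\in X:\theta(x)<t\}-\frac{|X|}{m}\,t,\qquad t=0,1,\ldots,m.
\]
\end{definition*}

The terms of $X$ are not reduced modulo $m$, and there may be more than $m$ of them. Lemma~\ref{lem:bisect} bounds every error function by $\ell/2$, and Lemma~\ref{lem:reduce} writes every discrepancy as a difference of two values of one.

\begin{lemma}\label{lem:bisect}
The error function of an odd progression satisfies $|F(t)|\le\ell/2$ for all $t$.
\end{lemma}

\begin{proof}
The top $e$ bits of $\theta(x)$ are the bottom $e$ bits of $x$ reversed. So $\theta(x)$ lies in a given level $e$ interval exactly when $x$ lies in a certain residue class modulo $2^e$. An odd progression cycles through all these classes, so
\begin{equation}\label{eq:count}
\#\{x\in X:\theta(x)\in I\}\in\bigl\{\lfloor |X|/2^e\rfloor,\lceil |X|/2^e\rceil\bigr\}
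\quad\text{for each level $e$ interval $I$.}
\end{equation}
Let $[u,v)$ be an interval at level $e<\ell$ with midpoint $w$. Let $L$ and $R$ count the $x\in X$ with $\theta(x)$ in its left and right halves. The halves have equal length, so $(F(w)-F(u))-(F(v)-F(w))=L-R$. With~\eqref{eq:count} at level $e+1$, this gives
\begin{equation}\label{eq:mid}
F(w)=\frac{F(u)+F(v)}{2}+\frac{L-R}{2},\qquad |L-R|\le1.
\end{equation}
Since $F(0)=F(m)=0$, induction on $e$ shows that $|F|\le e/2$ at the level $e$ endpoints. Every $t$ is a level $\ell$ endpoint.
\end{proof}

\begin{lemma}\label{lem:reduce}
Under either shuffle method, each $\disc(A,j,j')$ equals $F(t')-F(t)$ for some odd progression $X$ and some $t,t'\in\{0,\ldots,m\}$. One can take $t'-t=|A|$ under method~1, and $|X|=|A|$ under method~2.
\end{lemma}

\begin{proof}
Under method~1, take $X=\{sa+h\cdot sb: j\le h\le j'\}$, $t=ia$ and $t'=ib+1$.

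Under method~2, let $d$ be an inverse of $sb$ modulo $m$. Then $d$ is odd, so $X=\{d(a-sa):a\in A\}$ is an odd progression. Packet $h$ selects ball $a$ exactly when $h\bmod m=\theta(d(a-sa))$. Therefore, if $N=qm+r$ with $0\le r<m$, the number of packets $h<N$ that select a ball of $A$ is
\[
q|A|+\#\{x\in X:\theta(x)<r\}=\frac{|A|}{m}N+F(r).
\]
Subtracting the case $N=j$ from the case $N=j'+1$ gives the claim, with $t=j\bmod m$ and $t'=(j'+1)\bmod m$.
\end{proof}

\begin{lemma}[Main bound]\label{lem:main}
Under either shuffle method, with any fixed seed, every set $A$ of consecutive balls has $\dev(A)\le\ell$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:bisect} and~\ref{lem:reduce}, $|\disc(A,j,j')|\le\ell/2+\ell/2$ for every window. Apply~\eqref{eq:window}.
\end{proof}

This completes the proof of the main result of~\cite{LB}, with $\ell$ in place of $2\ell$ for method~2. The remaining two lemmas extract more from~\eqref{eq:mid}. The first uses the recurrence to obtain the coefficient $1/3$ familiar from the van der Corput sequence~\cite{BF,FKP}.

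\begin{lemma}\label{lem:third}
In the setting of Lemma~\ref{lem:main}, $\dev(A)\le(2\ell+1)/3$.
\end{lemma}

\begin{proof}
We show that $|F|\le(2e+1)/6$ at the level $e$ endpoints. This holds for $e=0,1$ by the proof of Lemma~\ref{lem:bisect}. For $1\le e<\ell$, one end of each level $e$ interval is a level $e-1$ endpoint. By~\eqref{eq:mid} and induction, its midpoint $w$ satisfies
\[
|F(w)|\le\frac12\left(\frac{2e-1}{6}+\frac{2e+1}{6}\right)+\frac12=\frac{2e+3}{6}.
\]
Thus $|F|\le(2\ell+1)/6$ everywhere, and Lemma~\ref{lem:reduce} and~\eqref{eq:window} finish the proof.
\end{proof}

\begin{lemma}\label{lem:small}
In the setting of Lemma~\ref{lem:main}, if $|A|\ge2$ then $\dev(A)\le\lceil\log_2|A|\rceil+1$.
\end{lemma}

\begin{proof}
Put $k=\lceil\log_2|A|\rceil$, so $1\le k\le\ell$. Take $X,t,t'$ from Lemma~\ref{lem:reduce}. By~\eqref{eq:window}, it suffices to show $|F(t')-F(t)|\le k+1$.

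Let $F_e$ agree with $F$ at the level $e$ endpoints and be linear between them. Then $F_0=0$, and $F_\ell=F$ at the integers. On a level $e$ interval, $F_{e+1}-F_e$ vanishes at both ends and is linear on each half. So~\eqref{eq:mid} gives $|F_{e+1}-F_e|\le1/2$ everywhere.

\begin{description}
\item[Method 1.] Here $t'-t\le2^k$. By~\eqref{eq:count}, $F$ changes by at most $1$ between consecutive level $\ell-k$ endpoints, which are $2^k$ apart. The slopes of $F_{\ell-k}$ are therefore at most $2^{-k}$ in absolute value, and $|F_{\ell-k}(t')-F_{\ell-k}(t)|\le1$. Also $|F-F_{\ell-k}|\le k/2$ at each of $t$ and $t'$, for a total of $k+1$.

\item[Method 2.] Here $|X|\le2^k$. By~\eqref{eq:count}, the halves of a level $k-1$ interval $[u,v)$ have counts $L,R\le1$. For an integer $z=u+s(v-u)$ with $0\le s\le1$,
\begin{align*}
F(z)-F_{k-1}(z)&=\#\{x\in X:u\le\theta(x)<z\}-s(L+R)\\
&=(1-s)(L+R)-\#\{x\in X:z\le\theta(x)<v\}.
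\end{align*}
This is a difference of two numbers in $[0,1]$, by the first line if $s\le1/2$ and by the second otherwise. Hence $|F|\le1+(k-1)/2$ everywhere, and $|F(t')-F(t)|\le k+1$.\qedhere
\end{description}
\end{proof}

For $ia<ib$ we have $|A|\le2(ib-ia)$, so Lemma~\ref{lem:small} gives $\dev(A)\le\lceil\log_2(ib-ia)\rceil+2$ under both methods. This is the refined bound of~\cite[Lemma~7]{LB} for method~1, and half of their refined bound for method~2.

\end{document}
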